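# Stable Submodular Maximization with Multiple Dynamic Knapsacks: The Price of History Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a monotone submodular function under $k$ knapsack constraints with small items, where $d$ of the $k$ weights change over time. We ask for a solution that depends only on the current weights and that changes gradually when they do.

For every $d<k$, we show that the optimal approximation ratio is $1-(d/(d+1))^{d+1}$. The obstruction is topological and holds for unbounded run time. More generally, we find the optimal ratio when any given fraction of the solution may be replaced at once. In contrast, the optimal ratio for algorithms that remember past weights is $3/4$ for every $d$.

We also give a deterministic greedy algorithm with ratio $1-1/e-\varepsilon$ that uses $O(n)$ function evaluations for fixed $k$ and $\varepsilon$. If feasible sets have at most $r$ items, a relative change $\delta$ of the weights makes it replace $O(\delta r\sqrt d/\varepsilon)+O(1)$ items. The factor $\sqrt d$ is necessary for any constant ratio.

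## 1 INTRODUCTION

Choosing sensor locations, or frames for a summary, often amounts to maximizing a submodular function with limited resources. Each resource gives a knapsack constraint, whose weight is the amount available. When these amounts fluctuate, the solution has to follow them.

Doskoč et al. [7] propose the algorithm λ-dGreedy for this setting. They analyze it by showing that, after an update, it rebuilds the greedy solution that a fresh start would produce. Its solution is thus *history independent*: it is a function of the current weights. This is useful in itself. Parties that saw different updates agree on the solution, and undoing an update restores the previous solution.

Replacing a deployed sensor is expensive, so we would also like similar weights to give similar solutions. For one knapsack, the longest feasible prefix of the greedy sequence changes one item at a time. For several knapsacks, the weights range over a space of higher dimension, and all transitions have to fit together. In this paper, we ask how good a solution can be if it must be a gradually changing function of the weights.

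**Literature Overview.** For a fixed number of static knapsacks, Kulik, Shachnai and Tamir [10] obtain the ratio $1-1/e-\varepsilon$. Azar and Gamzu [2] obtain it for small items with a greedy algorithm. A polynomial number of evaluations cannot beat $1-1/e$ [16]. Changing weights are studied by Roostapour et al. [17] for one constraint, and in [7] for several. These works do not keep the solutions for nearby weights close.

Bounds on the number of replaced items are known when items arrive over time under a fixed cardinality constraint. Dütting et al. [8] prove that $2/3$ is the optimal randomized ratio with constantly many changes per arrival. Fu, Zhang and Tao [9] prove a barrier at $2-\sqrt2$ for efficient algorithms. The result closest to ours is due to Balkanski et al. [3], who show that the optimal deterministic ratio is $3/4$ if the arrivals are known in advance. In all these models the algorithm follows a single timeline, which corresponds to dimension one in our setting.

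Meulemans et al. [14] develop a general framework for trading quality against continuity. Meulemans, Verbeek and Wulms [15] separate algorithms with and without memory for geometric shape descriptors. Berger et al. [4] bound the number of changes in memoryless task assignment. We know of no earlier result of this kind for submodular maximization with changing weights.

**Our Contribution.** Suppose that items are small, that $d<k$ weights change, and that an arbitrarily small update may replace at most a $\beta$-fraction of the largest feasible size. We prove that the optimal ratio of a history independent algorithm is

$$\rho_d(\beta)=1-\frac{d(1-\beta)}{d+1}\left(\frac{d+\beta}{d+1}\right)^{d}.$$

For $\beta=0$ and $d=1,2,3,\dots$, this gives $3/4,\ 19/27,\ 175/256,\dots$, with limit $1-1/e$. With memory, the optimal ratio is $\rho_1(\beta)=(3+\beta^2)/4$ for every $d$.

For efficient algorithms, gradual change costs nothing in the ratio. We reach $1-1/e-\varepsilon$ with $O(n)$ evaluations per weight vector. By comparison, λ-dGreedy may use quadratically many evaluations per update, and its ratio on small items can be $2/k$. We also show that the optimal rate of change grows as $\sqrt d$ without memory, whereas it is independent of $d$ with memory.

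Section 2 defines the problem and Section 3 the algorithms. Section 4 states the guarantees, Section 5 illustrates them, and Section 6 concludes. The proofs are in the Appendix.

## 2 PRELIMINARIES

**Submodularity and Curvature.** Let $V$ be a set of $n$ items. As in [7], run time means the number of evaluations of the objective. We write $f_X(Y)=f(X\cup Y)-f(X)$.

**Definition 1 (Submodularity).** A function $f\colon 2^V\to\mathbb R$ is *submodular* if $f_X(e)\ge f_Y(e)$ whenever $X\subseteq Y$ and $e\notin Y$. It is *monotone* if all these marginal values are non-negative.

We assume that $f$ is monotone and submodular, with $f(\emptyset)=0$. This includes all objectives covered by the dynamic theorem of [7]. That theorem assumes a curvature $\alpha>0$ such that $f_{(S\cup T)\setminus e}(e)\ge(1-\alpha)f_{S\setminus e}(e)$ for all $S,T$ and $e\in S\setminus T$. The choice $T=\emptyset$ then forces monotonicity.

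**Problem Description.** We are given non-negative linear costs $c_1,\dots,c_k$. A set $S$ is feasible for $W\in\mathbb R^k_{>0}$ if $c_i(S)\le W_i$ for all $i$. Let $v(W)$ be the largest value of a feasible set, and let $r(W)$ be the largest size of one. For some $1\le d\le k$, the weights range over a box

$$\mathcal W=\prod_{i\le d}[a_i,b_i]\times\prod_{i>d}\{a_i\},\qquad a_i>0 .$$

We measure updates by $\delta(W,W')=\max_i|\ln(W_i/W_i')|$.

**Problem 2.** Find a *rule*, that is, a map assigning a feasible set $S(W)$ to each $W\in\mathcal W$. The rule has *ratio* $\rho$ if $f(S(W))\ge\rho\, v(W)$ for all $W\in\mathcal W$.

**Definition 3 (Stability).** A rule is *$(\beta,L,R)$-stable* if, for all $W,W'\in\mathcal W$,

$$|S(W)\setminus S(W')|\le\big(\beta+L\,\delta(W,W')\big)\,r(W)+R .$$

We call $\beta$ the *jump* and $L$ the *rate*. If $\beta=0$, a sufficiently small update removes at most $R$ items and adds at most $R$ items.

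An instance has *width* $\omega$ if $c_i(e)\le a_i/\omega$ for all $i$ and $e$. Some assumption on the width is needed. Take one knapsack with $W\in[m-1,m]$ and a linear objective. Let there be $m-1$ equal items of cost $1$ and total value $\rho/2$, and one item of cost $m$ and value $1$. A rule with ratio $\rho$ holds at least $\rho(m-1)$ cheap items for every $W<m$, and none for $W=m$.

It is convenient to treat size as one more cost. Define

$$\bar r(W)=\max\Big\{\sum_e y_e:\ y\in[0,1]^V,\ \sum_e y_ec_i(e)\le W_i\ \ \forall i\Big\}.$$

A basic optimal solution has at most $k$ fractional entries, so $r\le\bar r\le r+k$. Moreover, $\bar r$ is monotone, and $\bar r(tW)\le t\,\bar r(W)$ for $t\ge1$.

**Reduction 4.** For an instance of width $\omega$, we may add a knapsack with index $0$, cost $c_0(S)=|S|$ and weight $W_0=\bar r(W)\ge\omega$.

This knapsack excludes no feasible set. If $n\le\omega$, the rule $S(W)=V$ is feasible and optimal. Otherwise, $y_e=\omega/n$ shows that $\bar r(W)\ge\omega$.

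## 3 ALGORITHMS

We first note that the greedy score $f_\sigma(e)/\max_ic_i(e)$ of [7] does not suffice, even for large width. Let all weights equal $m\ge k$, and let $f$ be linear. Take $m$ items of value $2$ that cost $1$ in every knapsack. For each $i$, add $m$ items of value $1$ that cost $1$ in knapsack $i$ only. For every $\lambda$, the greedy obtains $2m$, while the optimum is at least $km$. In particular, the guarantee stated in [7] fails when $\lambda$ is much smaller than $k$, and we do not use it.

Our approach is to prepare solutions at the points of a grid, and to combine portions of those that are near $W$. Fix $\varepsilon\in(0,1/10)$, and set

$$J=\lceil 2^{d+4}/\varepsilon\rceil,\qquad \gamma=1/J,\qquad N=(J+1)^{3^d},\qquad \theta=1-4\varepsilon .$$

**Anchors.** Let $u(W)=(\varepsilon^{-1}\ln W_i)_{i\le d}$. A point $p\in\mathbb Z^d$ is *active* at $W$ if $\|u(W)-p\|_\infty<1$. It is an *anchor* if it is active at some $W\in\mathcal W$. Its weight vector $z(p)$ has entries $e^{\varepsilon(p_i+1)}$ for $i\le d$, and $a_i$ for $i>d$. If $p$ is active at $W$, then

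$$W\le z(p)\le e^{2\varepsilon}W. \tag{1}$$

By the properties of $\bar r$, this also holds in coordinate $0$.

The *colour* of $p$ is $p\bmod 2\in\{0,1\}^d$, and we order colours lexicographically. The *predecessors* of $p$ are the anchors of smaller colour at $\ell_\infty$-distance $1$ from $p$. At most $2^d$ anchors are active at $W$. Of any two of them, one is a predecessor of the other.

**Shares.** We divide the resources according to a probability vector $x(u)$ on the active anchors. We use two choices.

- *Simplicial shares.* Let $s_p(u)$ be the probability that $\lfloor u+t\mathbf 1\rfloor=p$, for $t$ uniform in $[0,1)$. Let $p^*$ be the lexicographically first maximizer of $s_p(u)$. Set $x_p(u)=(1-\beta)s_p(u)+\beta\cdot[p=p^*]$.
- *Product shares.* Set $x_p(u)=\prod_{i\le d}\cos^2(\pi(u_i-p_i)/2)$ for every active $p$.

**Ladders.** For a weight vector $z$, define the *loads* $\ell_i=c_i/z_i$ for $i=0,\dots,k$. A *ladder* for $z$ is a sequence of blocks $B_1,\dots,B_J\subseteq V$ such that

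$$\ell_i(B_j)\le(1+\varepsilon)\gamma\quad\text{for all } i,j. \tag{2}$$

List the blocks one after another, allowing repetitions. Let $\phi$ interpolate the values $\phi(j/J)=|B_1|+\dots+|B_j|$ linearly. For $x\in[0,1]$, let $C(x)$ be the set of the first $\lfloor\phi(x)\rfloor$ entries of the list.

A prefix $C(x)$ that is valuable alone may add nothing to the portions taken from other anchors. We therefore build each ladder against a family $\mathcal X$ of at most $N$ sets, called *contexts*. The ladder is *exact* if

$$f_X(C(j/J))\ge\tfrac jJ\,\big(v(z)-f(X)\big)\quad\text{for all }X\in\mathcal X,\ 0\le j\le J. \tag{3}$$

It is *greedy* if, for all $X\in\mathcal X$ and $j\in[J]$, the set $Y=X\cup B_1\cup\dots\cup B_{j-1}$ satisfies

$$f_Y(B_j)\ge\gamma\big((1-\varepsilon)v(z)-f(Y)\big). \tag{4}$$

> **Algorithm 1: The Blend algorithm.**
>
> **input:** weights $W\in\mathcal W$.
>
> 1. Compute the shares $x_p=x_p(u(W))$.
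> 2. For each $p$ with $x_p>0$, compute its ladder $C_p$ recursively:
>    - compute the ladders $C_q$ of all predecessors $q$ of $p$;
>    - let $\mathcal X_p$ consist of all unions $\bigcup_q C_q(j_q/J)$ with $j_q\in\{0,\dots,J\}$;
>    - build a ladder for $z(p)$ against $\mathcal X_p$.
> 3. **return** $S(W)=\bigcup_p C_p(\theta x_p)$.

All ties are broken in a fixed way, so $C_p$ does not depend on $W$. The recursion has depth at most $2^d$, so the number of ladders computed depends only on $d$.

Exact ladders are obtained by splitting an optimal solution. Greedy ladders are built one block at a time by Algorithm 2, which serves all contexts simultaneously. It uses a guess $\tau$ for $v(z)$ and the constant $\kappa=\gamma^{-2}(1+\ln(N(k+1)))$.

> **Algorithm 2: The greedy block.**
>
> **input:** loads $\ell_0,\dots,\ell_k$, contexts $\mathcal X$, and a guess $\tau$.
>
> 1. Discard all $X$ with $f(X)\ge\tau$. For the others, define $g_X(B)=f_X(B)/(\tau-f(X))$. Set $B\gets\emptyset$.
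> 2. While $\mathcal U=\{X: g_X(B)<\gamma\}$ is non-empty, perform a *round*:
>    - fix probability vectors $\xi_X\propto e^{-\kappa g_X(B)}$ on $\mathcal U$ and $\eta_i\propto e^{\kappa\ell_i(B)}$ on $\{0,\dots,k\}$;
>    - scan $V\setminus B$, adding $e$ to $B$ whenever $\sum_X\xi_X\big(g_X(B\cup e)-g_X(B)\big)\ge(1-3\gamma)\sum_i\eta_i\ell_i(e)$;
>    - the round is *complete*, and its scan stops, once some $\ell_i$ or some $g_X$ with $X\in\mathcal U$ has grown by at least $\gamma/\kappa$ in this round;
>    - if the scan ends without completing the round, **fail**.
> 3. **return** $B$.

## 4 APPROXIMATION GUARANTEES

Below, *large width* means width at least $\omega_0(k,\varepsilon)$. This constant does not depend on $n$, on $f$ or on the box. We begin with the optimal ratio.

**Theorem 5.** *Let $\beta\in[0,1]$. On instances of large width, Blend with simplicial shares and exact ladders is $(\beta,\ d/\varepsilon,\ k+d+1)$-stable and has ratio $\rho_d(\beta)-5\varepsilon$.*

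**Theorem 6.** *Let $k>d\ge1$, $\beta\in[0,1)$ and $\varepsilon>0$. For all $\omega$ and $R$, there is an instance of width $\omega$ on which no $(\beta,L,R)$-stable rule has ratio $\rho_d(\beta)+\varepsilon$, for any $L$. Its objective is a coverage function.*

The value bound in Theorem 5 is a deterministic form of the product estimate behind the correlation gap (see [5]). For Theorem 6, we construct $d+1$ kinds of items with overlapping coverage, such that each kind is nearly worthless on part of the boundary of the box. A fixed point theorem then yields weights near which the rule is undecided between all kinds.

If all $k\ge2$ weights change, Theorem 6 still applies to a facet of the box. The optimal ratio then lies between $\rho_k(\beta)$ and $\rho_{k-1}(\beta)$. For $\beta=0$, it is therefore $1-1/e+1/(2ek)+O(k^{-2})$.

We next consider efficient rules.

**Theorem 7.** *On instances of large width, Blend with product shares and greedy ladders is $(0,\ 2\sqrt d/\varepsilon,\ k+2^d)$-stable and has ratio $1-1/e-6\varepsilon$. For fixed $k$ and $\varepsilon$, it computes $S(W)$ from scratch with $O(n)$ evaluations.*

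**Theorem 8.** *Let $k\ge d\ge2$, $\rho\in(0,1]$ and $L<\rho\sqrt d/(20\ln(4/\rho))$. For all $\omega$ and $R$, there is an instance of width $\omega$ on which no $(0,L,R)$-stable rule has ratio $\rho$. It has $f(S)=|S|$ and costs in $\{0,1\}$.*

By [16] and Theorem 8, Theorem 7 is optimal both in its ratio and in the dependence of its rate on $d$.

Several tools in these proofs are known. Chekuri, Vondrák and Zenklusen [6] showed that constantly many submodular objectives can be served at once. The potentials in Algorithm 2 follow Young [18] and Azar and Gamzu [2]. The squared cosines are borrowed from Alon and Klartag [1]. Theorem 8 uses a cotype argument, as in lower bounds for embedding $\ell_\infty$-grids (see [13]).

Finally, we allow memory. A deterministic *online algorithm* receives $W^0,W^1,\ldots\in\mathcal W$, and after each $W^t$ it outputs a feasible set. It is stable if the inequality of Definition 3 holds for consecutive steps, in both directions.

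**Theorem 9.** *Let $k\ge2$, $1\le d\le k$ and $\beta\in[0,1)$. On instances of large width, there is a $(\beta,\ 2/\varepsilon,\ k+2)$-stable online algorithm with ratio $(3+\beta^2)/4-5\varepsilon$. For no $\omega,L,R$ is there a $(\beta,L,R)$-stable online algorithm with ratio $(3+\beta^2)/4+\varepsilon$ on all instances of width $\omega$.*

For $\beta=0$, this is the counterpart for changing weights of the threshold $3/4$ in [3].

## 5 APPLICATIONS

We illustrate Theorem 7 on the two scenarios of [7], with monotone objectives. Here $L$ and $R$ are the constants of that theorem.

**Video Summarization.** Suppose that the frames are small compared with the available resources, and that each resource fluctuates by a factor of at most $e^{\delta}$. An update removes at most $L\delta\, r(W)+R$ frames from the summary. Devices with equal resources show the same summary, whatever their past.

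**Sensor Placement.** Suppose that each of $k$ regions has a quota in $[m,Km]$, with $m\ge\omega_0$. Then $r(W)\le kKm$, and changing each quota by at most one gives $\delta\le1/m$. Such an update removes at most $LkK+R$ sensors, and adds at most that many. This bound is independent of $m$ and $n$.

## 6 CONCLUSION

If a solution must be a gradually changing function of the weights, its quality is limited by the dimension of the weight space (Theorems 5 and 6). A greedy algorithm attains the best ratio possible in polynomial time, with a rate that is optimal in $d$ (Theorems 7 and 8). Memory removes the dependence on the dimension from both the ratio and the rate (Theorem 9).

Our bounds leave a gap of $O(k^{-2})$ when $d=k$ and $\beta=0$. The width $\omega_0$ and the constant in the run time are doubly exponential in $d$, so we make no claim of practical efficiency. We also leave open the cases of non-monotone objectives and of guarantees that hold only in expectation.

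## Appendix: Missing Proofs

For probability vectors $x,x'$, we write $D(x,x')=\sum_p(x_p-x'_p)^+=\frac12\|x-x'\|_1$. We also write $\mu=(1-\beta)/(d+1)$, so that

$$1-\rho_d(\beta)=d\mu(1-\mu)^d .$$

Every vector $z$ for which we build a ladder dominates a point of $\mathcal W$. Hence $\ell_i(e)\le1/\omega$ for all $e$ and $i=0,\dots,k$.

### Proof of Theorem 5

We start with a lemma that holds for all shares and ladders.

**Lemma 10.** *Let $x,x'$ be the shares at $W,W'$, and let $x$ have $s\le2^d$ positive entries. Then $S(W)$ is feasible, and*

$$|S(W)\setminus S(W')|\le D(x,x')\,r(W)+k+s .$$

*Moreover, the integers $j_p=\lfloor\theta x_pJ\rfloor$ satisfy $\sum_p(x_p-j_p/J)\le5\varepsilon$.*

*Proof.* The set $C_p(\theta x_p)$ lies in the first $\lceil\theta x_pJ\rceil$ blocks. By (1), (2) and $s\gamma\le\varepsilon$,

$$c_i(S(W))\le(\theta+s\gamma)(1+\varepsilon)e^{2\varepsilon}W_i\le(1-3\varepsilon)e^{3\varepsilon}W_i\le W_i .$$

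By (1) and (2) for $i=0$, the function $\phi$ of an active anchor has slope at most $(1+\varepsilon)e^{2\varepsilon}\bar r(W)\le\bar r(W)/\theta$. Therefore

$$|C_p(\theta x_p)\setminus C_p(\theta x_p')|\le(x_p-x'_p)^+\,\bar r(W)+1 .$$

Summing over the support of $x$, and using $\bar r\le r+k$ and $D\le1$, gives the second claim. Finally, $\sum_p(x_p-j_p/J)\le1-\theta+s\gamma\le5\varepsilon$. ∎

**Lemma 11.** *If $\omega\ge(N+k+1)J^2/\varepsilon$, then an exact ladder exists against any family of at most $N$ contexts.*

*Proof.* Let $O=\{o_1,\dots,o_m\}$ be optimal for $z$. For each context $X$, define a linear function on subsets of $O$ by

$$w_X(o_t)=f_{X\cup\{o_1,\dots,o_{t-1}\}}(o_t)\ge0 .$$

Then $w_X(O)=f_X(O)\ge v(z)-f(X)$. By submodularity, $f_X(B)\ge w_X(B)$ for every $B\subseteq O$.

Consider the non-negative vectors $(y_{ej})_{e\in O,\,j\in[J]}$ that satisfy

$$\sum_jy_{ej}=1\ \text{ for all }e,\qquad \sum_e w(e)y_{ej}=w(O)/J\ \text{ for all } j\text{ and }w,$$

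where $w$ ranges over the functions $w_X$ and $\ell_0,\dots,\ell_k$. This polytope contains $y\equiv1/J$. A vertex of it has at most $|O|+(N+k+1)J$ positive entries. Hence at most $(N+k+1)J$ items are split between several indices $j$.

Put the split items into $B_1$, and put every other item into the block $B_j$ with $y_{ej}=1$. Each block has loads at most $\gamma+(N+k+1)J/\omega\le(1+\varepsilon)\gamma$. The first $j$ blocks contain every item with $y_{ej'}>0$ for some $j'\le j$. Thus $w_X(C(j/J))\ge(j/J)w_X(O)$, which gives (3). ∎

We now prove the theorem. As $t$ runs through $[0,1)$, each coordinate of $\lfloor u+t\mathbf 1\rfloor$ changes at most once. So the simplicial shares have at most $d+1$ positive entries, all at active anchors. If we use the same $t$ for $u$ and $u'$, the rounded points differ with probability at most $\|u-u'\|_1$. Hence

$$D(x,x')\le\beta+d\,\|u-u'\|_\infty=\beta+(d/\varepsilon)\,\delta(W,W').$$

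Stability follows from Lemma 10.

Let $p_1,\dots,p_s$ be the anchors with positive share, in increasing order of colour. Define

$$X_0=\emptyset,\qquad X_t=X_{t-1}\cup C_{p_t}(j_{p_t}/J). \tag{5}$$

Then $X_{t-1}\in\mathcal X_{p_t}$ and $X_s\subseteq S(W)$. Since $v(z(p_t))\ge v(W)$, inequality (3) gives

$$v(W)-f(X_t)\le(1-j_{p_t}/J)\big(v(W)-f(X_{t-1})\big).$$

We iterate this and apply the last part of Lemma 10, obtaining

$$f(S(W))\ge\Big(1-\prod_p(1-x_p)-5\varepsilon\Big)v(W).$$

Put $y=1-x_{p^*}$. Since $s_{p^*}\ge1/(d+1)$, we have $y\le d\mu\le d/(d+1)$. The AM–GM inequality gives $\prod_p(1-x_p)\le y(1-y/d)^d$. The right-hand side is increasing on $[0,d/(d+1)]$, so it is at most $d\mu(1-\mu)^d=1-\rho_d(\beta)$. ∎

### Proof of Theorem 6

We use the Poincaré–Miranda theorem [11]. It states that a continuous map $G\colon[0,T]^d\to\mathbb R^d$ has a zero if, for every $i$, we have $G_i\le0$ on the facet $u_i=0$ and $G_i\ge0$ on the facet $u_i=T$. We also need the following inequality.

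**Lemma 12.** *Let $\beta\in[0,1)$, and let $y\in\mathbb R_{\ge0}^{d+1}$ satisfy $\sum_iy_i\le1$. Suppose that $\|y-t\mathbf 1\|_2^2\le\beta^2d/(d+1)$ for some $t$. Then $1-\prod_i(1-y_i)\le\rho_d(\beta)$.*

*Proof.* Increase all coordinates equally until their sum is $1$. This preserves the hypothesis and does not increase the product. We may then take $t=1/(d+1)$, since the mean minimizes the squared distance.

Let $\nu=1-d\mu=\mu+\beta$ and $y^*=(\nu,\mu,\dots,\mu)$. This vector has sum $1$, and $\|y^*-t\mathbf 1\|_2^2=\beta^2d/(d+1)$. Hence $\sum_i y_i^2\le\sum_i(y_i^*)^2$. With $\mathbf e_i$ the $i$-th unit vector, Cauchy–Schwarz gives

$$y_i-t=\langle y-t\mathbf 1,\ \mathbf e_i-t\mathbf 1\rangle\le\beta d/(d+1),$$

so $y_i\le\nu<1$. If $\beta=0$, then $y=y^*$ and we are done.

Otherwise, let $F(s)=-\ln(1-s)$. Let $Q$ be the quadratic polynomial with $Q(\mu)=F(\mu)$, $Q'(\mu)=F'(\mu)$ and $Q(\nu)=F(\nu)$. Its leading coefficient is positive, because $F''>0$. For $s\in[0,\nu]$, the error formula for Hermite interpolation gives some $s'\in[0,\nu]$ with

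$$F(s)-Q(s)=\tfrac16F'''(s')(s-\mu)^2(s-\nu)\le0 .$$

Therefore

$$\sum_iF(y_i)\le\sum_iQ(y_i)\le\sum_iQ(y_i^*)=\sum_iF(y_i^*).$$

This says that $\prod_i(1-y_i)\ge d\mu(1-\mu)^d$. ∎

*The instance.* It suffices to treat $k=d+1$, since we can add knapsacks with zero costs. Choose $\beta'\in(\beta,1)$ with $\rho_d(\beta')<\rho_d(\beta)+\varepsilon/2$. Choose an integer $H\ge2$ with $(d+3)/(H-1)\le\varepsilon/2$. Finally, choose an integer $m\ge\omega2^{H^2}$ with $\beta+R/m<\beta'$.

An item is a triple $(i,s,t)$ consisting of a *kind* $i\in\{0,\dots,d\}$, a *slot* $s\in[m]$ and a *height* $t$. Kind $0$ has the single height $H$. Every other kind has all heights in $\{0,\dots,H^2\}$.

The universe consists of the pairs $(\sigma,j)$, where $\sigma\in[m]^{\{0,\dots,d\}}$ and $j\in[H^2]$ is a *level*. Each pair has mass $m^{-(d+1)}$, so each level has mass $1$. Item $(i,s,t)$ covers the pairs with $\sigma_i=s$ and $j\le t$. Let $f(S)$ be the mass covered by $S$.

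The fixed knapsack is $|S|\le m$. For $i\in[d]$, knapsack $i$ charges $2^t$ for an item $(i,s,t)$, and nothing for other kinds. Its weight is $W_i=m2^{u_i}$, with $u\in[0,H^2]^d$. The instance has width $\omega$, and $r(W)=m$ everywhere.

Put $u_0=H$ and $M=\max\{u_0,\dots,u_d\}$. Take a kind with $u_i=M$, and select all its slots at height $\lfloor M\rfloor$. This shows that $v(W)\ge M-1$. Define the continuous functions

$$h_i(u)=\min\{1,\ (Hu_i/M-1)^+\},\qquad i=0,\dots,d .$$

For $i\in[d]$, we have $h_i=0$ on the facet $u_i=0$, and $h_0=0$ on the facet $u_i=H^2$.

**Lemma 13.** *Let $S$ be feasible at $u$. Let $mx_i$ be its number of items of kind $i$, and let $y_i=h_i(u)x_i$. Then*

$$f(S)/v(W)\le1-\prod_{i=0}^d(1-y_i)+\varepsilon/2 .$$

*Proof.* An item $(i,s,t)$ with $i\ge1$ reaches $(t-\lfloor u_i\rfloor)^+\le2^{t-u_i}$ levels above $u_i$, and covers mass $1/m$ on each. By knapsack $i$, kind $i$ covers total mass at most $1$ above level $u_i$. Kind $0$ covers nothing above $u_0$. Up to an additive error $d$, we may thus count kind $i$ only on levels $j\le u_i$.

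A kind with $h_i<1$ has $u_i<2M/H$. Since $\sum_ix_i\le1$, these kinds together cover mass at most $2M/H$.

The other kinds reach at most $M$ levels. Different kinds constrain different coordinates of $\sigma$, so on each level they cover mass at most

$$1-\prod_{i:\,h_i=1}(1-x_i)\ \le\ P:=1-\prod_{i}(1-y_i).$$

As $M\ge H$, we conclude that

$$\frac{f(S)}{v(W)}\le\frac{MP+2M/H+d}{M-1}\le P+\frac{d+3}{H-1}.\qquad∎$$

*The fixed point.* Consider a $(\beta,L,R)$-stable rule. Let $x(u)$ and $y(u)$ be the vectors of Lemma 13 for its solution at $u$. Triangulate $[0,H^2]^d$ with simplices of $\ell_\infty$-diameter at most $\zeta$, and let $u,u'$ be vertices of one simplex.

By stability, the positive part and the negative part of $x(u)-x(u')$ each have sum at most $\beta+L\zeta+R/m$. Since $0\le h_i\le1$ and $\|x(u')\|_2\le1$,

$$\|y(u)-y(u')\|_2\le\sqrt2\,(\beta+L\zeta+R/m)+\|h(u)-h(u')\|_\infty .$$

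The map $h$ is uniformly continuous. We may therefore fix $\zeta$ so small that the right-hand side is always at most $\sqrt2\,\beta'$.

Extend $y$ from the vertices to a map $\bar y$ that is affine on each simplex. The functions $G_i=\bar y_i-\bar y_0$ satisfy the conditions of the Poincaré–Miranda theorem. At their common zero, all coordinates of $\bar y$ equal some number $t$.

Thus some simplex has vertex values $y^0,\dots,y^d$ and convex coefficients $\alpha_0,\dots,\alpha_d$ with $\sum_a\alpha_ay^a=t\mathbf 1$. As in the usual proof of Jung's theorem,

$$\sum_a\alpha_a\|y^a-t\mathbf 1\|_2^2=\frac12\sum_{a\ne b}\alpha_a\alpha_b\|y^a-y^b\|_2^2\le\beta'^2\Big(1-\sum_a\alpha_a^2\Big)\le\frac{\beta'^2d}{d+1}.$$

Hence some $y^a$ satisfies the hypothesis of Lemma 12 for $\beta'$. By Lemma 13, the ratio at that vertex is at most $\rho_d(\beta')+\varepsilon/2<\rho_d(\beta)+\varepsilon$. ∎

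### Proof of Theorem 7

Let $O$ be optimal for $z$, so that $\ell_i(O)\le1$ for $i=0,\dots,k$. Put $M_0=\lfloor(N+k+1)\kappa/\gamma\rfloor$, and assume that $\omega\ge(M_0+1)/\gamma^2$. Note that $\gamma\le\varepsilon/32$.

**Lemma 14.** *Algorithm 2 completes at most $M_0$ rounds, and it does not fail if $\tau\le v(z)$. If it returns $B$, then $\ell_i(B)\le(1+\varepsilon)\gamma$ for all $i$, and $f_X(B)\ge\gamma(\tau-f(X))$ for all $X\in\mathcal X$.*

*Proof.* The last claim is the termination condition, and it is trivial for discarded contexts.

Suppose that $\tau\le v(z)$ and that a round fails with final set $B$. For $X\in\mathcal U$, we have $g_X(B)<\gamma+\gamma/\kappa\le2\gamma$ and $g_X(B\cup O)\ge1$. Every $e\in O\setminus B$ was rejected in this round, when the current set was a subset of $B$. By submodularity,

$$1-2\gamma<\sum_{e\in O\setminus B}\sum_X\xi_X\big(g_X(B\cup e)-g_X(B)\big)\le(1-3\gamma)\sum_i\eta_i\ell_i(O)\le1-3\gamma,$$

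which is a contradiction.

To bound the loads, define

$$\Phi=\ln\sum_ie^{\kappa\ell_i(B)},\qquad\Psi=\ln\sum_{X\in\mathcal U}e^{-\kappa g_X(B)},$$

where $\mathcal U$ is updated between rounds. In a complete round, let $\Delta$ denote the change from its start until just before its last insertion. All numbers $\kappa\Delta\ell_i$, and all $\kappa\Delta g_X$ with $X\in\mathcal U$, lie in $[0,\gamma]$. On this interval, $e^y\le1+(1+\gamma)y$ and $e^{-y}\le1-(1-\gamma)y$. Using $\ln(1+y)\le y$ and the insertion rule, we get

$$\Delta\Phi\le(1+\gamma)\kappa\sum_i\eta_i\Delta\ell_i,$$

$$-\Delta\Psi\ge(1-\gamma)\kappa\sum_X\xi_X\Delta g_X\ge(1-4\gamma)\kappa\sum_i\eta_i\Delta\ell_i .$$

Since $\gamma\le1/24$, it follows that $\Delta\Phi\le(1+6\gamma)(-\Delta\Psi)$.

The last insertion of a round raises $\Phi$ by at most $\kappa/\omega$. Neither this insertion nor the update of $\mathcal U$ raises $\Psi$. Initially, $\Phi=\ln(k+1)$ and $\Psi\le\ln N$. Just before the last insertion of any round, $\Psi\ge-\kappa\gamma-\gamma$. After $M\le M_0+1$ complete rounds, we therefore have

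$$\max_i\ell_i(B)\le\frac\Phi\kappa\le\frac{\ln(k+1)+(1+6\gamma)(\ln N+\kappa\gamma+\gamma)}{\kappa}+\frac M\omega\le\gamma+9\gamma^2 .$$

This is at most $(1+\varepsilon)\gamma\le1$. So each load completes at most $\kappa/\gamma$ of these rounds. Each context completes at most $\lceil\kappa\rceil\le\kappa/\gamma$ rounds before it leaves $\mathcal U$. Hence $M\le M_0$, and round $M_0+1$ is never completed. ∎

To choose $\tau$, we use a one-pass estimate in the style of [12].

**Lemma 15.** *With $O(n)$ evaluations, we can find a set $A$ with $f(A)/3\le v(z)\le(k+2)f(A)$.*

*Proof.* Let $\ell=\sum_{i=0}^k\ell_i$, so that $\ell(e)\le(k+1)/\omega\le1/2$. Start from $A=\emptyset$, scan $V$, and add $e$ whenever $f_A(e)\ge\ell(e)f(A)$. By submodularity and monotonicity, the final set satisfies

$$v(z)\le f(A)+\sum_{e\in O\setminus A}f_A(e)\le(1+\ell(O))f(A)\le(k+2)f(A).$$

Let $A'$ be the longest suffix of $A$ with $\ell(A')\le1$. It is feasible for $z$, so we are done if $A'=A$. Otherwise $\ell(A')\ge1/2$, and the insertion rule gives $f(A)\ge\frac32f(A\setminus A')$. Then $v(z)\ge f(A')\ge f(A)-f(A\setminus A')\ge f(A)/3$. ∎

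*Run time.* We build the block $B_j$ against the contexts $X\cup B_1\cup\dots\cup B_{j-1}$, with $X\in\mathcal X$. We run Algorithm 2 with $\tau=(k+2)f(A)(1-\varepsilon)^t$ for $t=0,1,\dots$, until it returns a set. By Lemmas 14 and 15, this happens after $O(\varepsilon^{-1}\log(k+2))$ attempts, with $\tau\ge(1-\varepsilon)v(z)$. So (2) and (4) hold.

Each attempt uses $O(M_0Nn)$ evaluations. Blend computes a number of blocks that depends only on $d$ and $\varepsilon$. The total is therefore $O(n)$.

*Ratio.* Let $\tau^*=(1-\varepsilon)v(W)$, and build the set $X_s$ of (5) one block at a time. By (1) and (4), adding the next block $B$ to the current set $Y$ gives

$$\tau^*-f(Y\cup B)\le(1-\gamma)(\tau^*-f(Y)).$$

By Lemma 10, there are at least $(1-5\varepsilon)J$ blocks. Hence

$$f(S(W))\ge\big(1-e^{-(1-5\varepsilon)}\big)\tau^*\ge(1-1/e-6\varepsilon)\,v(W).$$

*Stability.* Let $\psi(u)=(\sqrt{x_p(u)})_p$. On the cube $q+[0,1]^d$ with $q\in\mathbb Z^d$, this vector is the tensor product of the unit vectors

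$$\big(\cos(\pi(u_i-q_i)/2),\ \sin(\pi(u_i-q_i)/2)\big),\qquad i\in[d].$$

In particular, the shares sum to $1$. The derivative of each factor has norm $\pi/2$ and is orthogonal to that factor. So the $d$ partial derivatives of $\psi$ are pairwise orthogonal, each of norm $\pi/2$. As $\psi$ is continuous across cubes, $\|\psi(u)-\psi(u')\|_2\le\frac\pi2\|u-u'\|_2$. By Cauchy–Schwarz,

$$D(x,x')\le\tfrac12\|\psi(u)-\psi(u')\|_2\,\|\psi(u)+\psi(u')\|_2\le\frac{\pi\sqrt d}{2\varepsilon}\,\delta(W,W').$$

Lemma 10 completes the proof. ∎

### Proof of Theorem 8

Let $q=\lfloor d/2\rfloor\ge d/3$ and $T=\ln(4/\rho)$. There are $m$ items of each type $\sigma\in\{-1,1\}^q$, and $f(S)=|S|$. For $j\in[q]$, knapsack $(j,+)$ counts the items with $\sigma_j=1$, and knapsack $(j,-)$ counts those with $\sigma_j=-1$. Their weights range over $[me^{-T},m]$. All further knapsacks have zero costs. The width $me^{-T}$ tends to infinity with $m$.

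For $u\in[-T,T]^q$, set $W_{j,\pm}(u)=m\min\{1,e^{\pm u_j}\}$, and keep all further weights fixed. Then $\delta(W(u),W(u'))\le\|u-u'\|_\infty$ and $r(W(u))\le2m$. Moreover, $v(W(u))\ge m$, by taking all items of a type that agrees with the signs of $u$.

Suppose that a $(0,L,R)$-stable rule with ratio $\rho$ exists for every large $m$. Let $m\,x^{(m)}_\sigma(u)$ be the number of items of type $\sigma$ that it selects at $W(u)$. Then

$$\|x^{(m)}(u)-x^{(m)}(u')\|_1\le4L\|u-u'\|_\infty+2R/m. \tag{6}$$

If $u_j=T$, the types with $\sigma_j=-1$ have total mass at most $\rho/4$. The types with $\sigma_j=1$ then have total mass at least $3\rho/4$. The reverse holds if $u_j=-T$. Hence

$$\|x^{(m)}(u)-x^{(m)}(u')\|_1\ge\rho\qquad\text{if }u_j=T\text{ and }u_j'=-T. \tag{7}$$

The maps $x^{(m)}$ are uniformly bounded, so a subsequence converges on a countable dense subset of the cube. By (6), it converges everywhere. The limit $x$ satisfies (7), and it is $4L$-Lipschitz from $\ell_\infty$ to $\ell_1$.

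By Rademacher's theorem, $x$ is differentiable almost everywhere. At such a point, $\|\sum_js_j\partial_jx\|_1\le4L$ for every $s\in\{-1,1\}^q$. We average over $s$ and use Khintchine's inequality $\mathbb E|\sum_js_jt_j|\ge\|t\|_2/\sqrt2$. This gives

$$4L\ge\frac1{\sqrt2}\sum_\sigma\Big(\sum_j(\partial_jx_\sigma)^2\Big)^{1/2}\ge\frac1{\sqrt{2q}}\sum_j\|\partial_jx\|_1 .$$

By (7), the integral of $\|\partial_jx\|_1$ along each line through the cube in direction $j$ is at least $\rho$. Its average over the cube is thus at least $\rho/(2T)$. We obtain

$$L\ge\frac{\rho\sqrt q}{8\sqrt2\,T}\ge\frac{\rho\sqrt d}{20\,T},$$

which contradicts the assumption on $L$. ∎

### Proof of Theorem 9

For the algorithm, we apply the one-dimensional Blend to the distance travelled,

$$u(t)=\frac2\varepsilon\sum_{s<t}\delta(W^s,W^{s+1}).$$

An integer $p$ is active at time $t$ if $|u(t)-p|<1$. When $p$ first becomes active, at time $t_p$, we set $z(p)=e^\varepsilon W^{t_p}$. We build an exact ladder for $z(p)$ against the contexts $C_{p-1}(j/J)$, $0\le j\le J$. If $p-1$ has never been active, the only context is $\emptyset$. If two integers become active at once, we treat the smaller one first.

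Whenever $p$ is active, we have $\delta(W^t,W^{t_p})\le\varepsilon$, so (1) holds. We output $\bigcup_pC_p(\theta x_p(u(t)))$, with simplicial shares in dimension one. Lemma 10 and the proof of Theorem 5 now apply with at most two positive shares. They give ratio $\rho_1(\beta)-5\varepsilon$ and $(\beta,2/\varepsilon,k+2)$-stability.

For the impossibility, take the instance of Theorem 6 with one changing weight, and add knapsacks with zero costs if necessary. The triangulation is then a subdivision of an interval. Present its vertices to the algorithm in increasing order. The proof of Theorem 6 uses stability only for vertices of a common simplex, and these are now consecutive inputs. Hence, at some step, the ratio is less than $\rho_1(\beta)+\varepsilon$. ∎
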